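# A FAST ALGORITHM FOR THE MAX-CUT PROBLEM ON GRAPHS WITH FEW ODD CYCLE LENGTHS

Claude

*Autonomous unpublished manuscript*

For a graph $G=[V,E]$ with $n$ nodes, $m$ edges and positive edge weights, the max-cut problem asks for a cut of largest total weight. Let $\mathcal L(K)$ be the class of graphs in which no block has odd cycles of more than $K$ different lengths. The cycles themselves may be arbitrarily long. We prove that the nonbipartite blocks of these graphs have treewidth at most $2K+o(K)$, where the factor 2 is best possible, and we solve the max-cut problem on $\mathcal L(K)$ with $O(m)+4^{K+o(K)}n^2$ operations. The class contains all graphs with no odd cycle longer than $2K+1$. For those graphs Grötschel and Nemhauser gave an $O(n^{4K})$ algorithm, and the known treewidth bound gives the exponential factor $16^K$.

*Key words:* Max-Cut Problem, Odd Cycle Lengths, Treewidth, Fixed-Parameter Algorithms.

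## 1. Introduction

All graphs in this paper are finite and undirected and have no loops. A graph $G=[V,E]$ has $n$ nodes and $m$ edges, and each edge $e$ carries a weight $c_e>0$. The *cut* $\delta(W)$ consists of the edges with exactly one end in $W\subseteq V$. The *max-cut problem* is to maximize the total weight of $\delta(W)$. An addition or comparison of weights counts as one operation.

The problem is NP-hard. It can be solved in polynomial time on weakly bipartite graphs, cf. Grötschel and Pulleyblank [10], and on graphs of bounded treewidth, cf. Bodlaender and Jansen [3]. In a bipartite graph the set of all edges is an optimal cut.

Let $\mathcal G(K)$ consist of the graphs with no odd cycle longer than $2K+1$. Grötschel and Nemhauser [9] solved the max-cut problem on $\mathcal G(K)$, $K\ge2$, in $O(n^{4K})$ time. Panolan and Rai [15] observed that $2^{O(K)}n^{O(1)}$ time suffices. An explicit base comes from two structural results. By a theorem of Voss [17], a nonbipartite block of a graph in $\mathcal G(K)$ has no cycle longer than $4K$. By a theorem of Birmelé [1], its treewidth is then below $4K$. Dynamic programming therefore takes $16^K$ times a polynomial. We know of no smaller published base.

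The odd cycles of a graph in $\mathcal G(K)$ have at most $K$ different lengths, and we shall use nothing more than this. Let $\mathcal L(K)$ be the class of graphs in which every block has at most $K$ different odd cycle lengths. This class is much larger than $\mathcal G(K)$. For example, it is closed under replacing all edges by paths of the same odd length.

The number of odd cycle lengths is a classical parameter in coloring: Gyárfás [11] proved that a graph with $K$ such lengths has chromatic number at most $2K+2$. An $f(K)n^{O(1)}$ max-cut algorithm for $\mathcal L(K)$, with some function $f$, can be derived from the grid theorem, or from the work of Gollin and Wiederrecht [7] on odd minors. We are not aware of an earlier treewidth bound that is linear in the number of odd cycle lengths.

We prove two results.

* A 2-connected nonbipartite graph with at most $K$ odd cycle lengths has treewidth at most $2K+o(K)$ (Theorem (6.7)).
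* For positive weights, the max-cut problem on $\mathcal L(K)$ can be solved with $O(m)+4^{K+o(K)}n+2^{o(K)}n^2$ operations (Theorem (6.8)).

Thus the hypothesis of [9] is weakened, and at the same time the exponent in $16^K$ is asymptotically halved. The complete graph on $2K+2$ nodes belongs to $\mathcal G(K)$ and has treewidth $2K+1$. Hence the first result is asymptotically tight even on the smaller class.

Our approach is to build a tree decomposition greedily, by a procedure of Diestel, Gorbunov, Jensen and Thomassen [5]; see also Leaf and Seymour [13]. If the procedure gets stuck, it has found a path with many side branches whose ends are well connected to each other. The main step is to show that $h$ such branches force nearly $h/2$ odd cycle lengths.

For this we close pieces of the path into cycles and string the cycles together, so that each can be passed on either side. Chains of cycles are a familiar way of varying lengths, cf. the adjusters of Liu and Montgomery [14]. In our setting nothing is known about the lengths of the pieces or of the connecting paths. We overcome this by selecting the exits from the cycles with an additive argument. The proof uses one deep result, Theorem (2.3) below.

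## 2. Blocks and tree decompositions

Maximum cuts of the blocks of $G$ can be combined into a maximum cut of $G$ in linear time [9, Section 2]. Merging parallel edges and adding their weights changes neither the optimum nor the odd cycle lengths. So it is enough to treat simple 2-connected nonbipartite graphs.

For a node set $D$, we write $G[D]$ for the induced subgraph and $N(D)$ for the set of nodes outside $D$ with a neighbor in $D$. We call $D$ *connected* if $G[D]$ is connected. Two disjoint sets are *adjacent* if an edge joins them. A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. Disjoint paths are always node-disjoint.

A *tree decomposition* is a tree whose vertices are node sets, called *bags*, such that the ends of each edge lie in a common bag and the bags containing any given node form a nonempty subtree. Its *width* is the largest bag size minus one. The *treewidth* of a graph is the least width of a tree decomposition of it. The following facts are standard, cf. [3] and [4, Chapter 7].

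**(2.1) Proposition.** (a) *Given a tree decomposition of width $w$ with at most $n$ bags, a maximum cut of a simple graph can be found with $2^ww^{O(1)}n$ operations.*

(b) *If $S$ is a node set in a graph of treewidth $w$, there is a separation $(A,B)$ of order at most $w+1$ such that each of $A\setminus B$ and $B\setminus A$ contains at most $2|S|/3$ nodes of $S$.* □

A set $S$ is *well-linked* if any two disjoint subsets of $S$ of the same size $j$ are joined by $j$ disjoint paths.

**(2.2) Corollary.** *A graph with a well-linked set $S$ has treewidth at least $\lfloor |S|/3\rfloor-1$.*

**Proof.** In (2.1)(b), the sets $S\cap A$ and $S\cap B$ each have at least $|S|/3$ nodes, and together they cover $S$. So they contain disjoint subsets of size $\lfloor |S|/3\rfloor$. Every path between these subsets meets $A\cap B$. □

The next theorem is due to Gorsky, Stamoulis, Thilikos and Wiederrecht. They give an explicit bound that is linear in $g$ and polynomial in $t$. We need only the following form.

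**(2.3) Theorem** [8]. *There is a constant $c\ge1$ such that, for all $t,g\ge2$, a graph that has neither the complete graph on $t$ nodes nor the $g\times g$ grid as a minor has treewidth at most $t^cg$.* □

## 3. Choosing integers with many subset sums

The *subset sums* of a sequence $t_1,\dots,t_q$ of integers are the numbers $\sum_{i\in I}t_i$ with $I\subseteq\{1,\dots,q\}$. Changing the sign of one term translates the set of subset sums, so it preserves their number. We shall also use the elementary inequality

$$|Z+Z'|\ge |Z|+|Z'|-1 \tag{3.1}$$

for finite nonempty sets of integers.

The greedy method in the next proof goes back to Erdős and Heilbronn [6]. Finer estimates for the quantity $|(Z+t)\setminus Z|$ were obtained by Konyagin and Lev [12].

**(3.2) Lemma.** *Let $T_1,\dots,T_q$ be sets of $r\ge1$ positive integers each. One can choose $t_i\in T_i$ so that $t_1,\dots,t_q$ has at least $1+r(q-\log_2(qr))$ different subset sums.*

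**Proof.** Suppose $t_1,\dots,t_{i-1}$ have been chosen, and let $Z$ be their set of subset sums. Initially $Z=\{0\}$. Choose $t_i\in T_i$ to maximize $d=|(Z+t_i)\setminus Z|$. The number of subset sums then grows from $|Z|$ to $|Z|+d$.

For each $t\in T_i$, at least $|Z|-d$ elements $z\in Z$ satisfy $z+t\in Z$. By averaging, some $z\in Z$ satisfies $z+t\in Z$ for at least $r(1-d/|Z|)$ elements $t\in T_i$. These numbers $z+t$ are pairwise incongruent modulo $t^*=\max T_i$.

Every residue class modulo $t^*$ that meets $Z$ contains an element of $(Z+t^*)\setminus Z$: add $t^*$ to the largest element of $Z$ in the class. Hence $d\ge r(1-d/|Z|)$. Since $d\le|Z|$, and $x\le\log_2(1+x)$ for $0\le x\le1$, we get

$$1\le\frac dr+\frac d{|Z|}\le\frac dr+\log_2\frac{|Z|+d}{|Z|}.$$

Let $\sigma$ be the final number of subset sums. Summing over the $q$ steps gives $q\le(\sigma-1)/r+\log_2\sigma$. This proves the lemma if $\sigma\le qr$. If $\sigma>qr$, the stated bound holds trivially. □

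## 4. Rooted clique models

A *clique model* is a family of disjoint, nonempty, connected and pairwise adjacent node sets. It is *rooted at $Y$* if it has $|Y|$ sets and each contains one node of $Y$. A rooted model allows us to join the nodes of $Y$ in any desired pairs. In this section we obtain such a model from a well-linked set.

Call a family of disjoint nonempty node sets a *$Y$-system* if

* every set that misses $Y$ (a *free* set) is connected and adjacent to all the other sets, and
* in every other set, each component meets $Y$.

A clique model is a $Y$-system for every $Y$. Given a $Y$-system, a *$Y$-separation* is a separation $(A,B)$ such that $Y\subseteq A$ and some set of the system lies in $B\setminus A$.

**(4.1) Proposition.** *Let $(A,B)$ be a $Y$-separation of a graph $H$, and let $Y'=A\cap B$. The intersections of the sets of the system with $B$ form a $Y'$-system in $H[B]$. If $(A',B')$ is a $Y'$-separation for it, then $(A\cup A',B')$ is a $Y$-separation of $H$ of the same order.*

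**Proof.** Every set meets $B$, because it equals or is adjacent to a free set in $B\setminus A$. If a component of its intersection with $B$ misses $Y'$, this component is a component of the whole set and misses $Y$. The set is then free and lies in $B\setminus A$. Both assertions follow. □

The next lemma is a rooted form of a theorem of Robertson and Seymour [16]. We include their argument for completeness.

**(4.2) Lemma.** *Let $|Y|=k$. Suppose $H$ has a $Y$-system with at least $2k$ sets and no $Y$-separation of order less than $k$. Then $H$ has a clique model rooted at $Y$.*

**Proof.** We use induction on the number of nodes. Edges with both ends in $Y$ may be deleted without affecting the hypotheses.

Suppose first that there is a $Y$-separation $(A,B)$ of order $k$ with $Y'=A\cap B\ne Y$. Then $H[B]$ is smaller than $H$. By (4.1) and induction, it has a clique model rooted at $Y'$. There are $k$ disjoint paths from $Y$ to $Y'$ in $H[A]$, since otherwise Menger's theorem would give a $Y$-separation of smaller order. Adding these paths to the model proves the lemma in this case.

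Suppose now that there is no such separation. Consider an edge that has both ends in the same set of the system, or has an end in none of the sets. Contract it, and put the new node into $Y$, or into a set of the system, whenever one of the ends was there. We again obtain a $Y$-system. A $Y$-separation of order less than $k$ in the contracted graph would give one of order $k$ in $H$ with both ends of the edge in $A\cap B$. This has been excluded, because the ends are not both in $Y$. So induction applies, and the resulting model lifts to $H$.

Finally, suppose no such edge exists. Then the free sets are single nodes and form a clique $F$ with $|F|\ge k$. The other sets lie in $Y$, and all nodes outside the sets are isolated. If some $Y_1\subseteq Y$ had $|N(Y_1)|<|Y_1|$, then $(Y\cup N(Y_1),\,V(H)\setminus Y_1)$ would be a $Y$-separation of order less than $k$. By Hall's theorem, $Y$ can therefore be matched into $F$. The matched pairs form the required model. □

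**(4.3) Lemma.** *Let $S$ be well-linked in $H$, and let $Y\subseteq S$ have $k\ge1$ nodes. Suppose $H$ has no $g\times g$ grid minor, where $g\ge 2$, and $(4k)^cg<\lfloor|S|/3\rfloor-1$. Then $H$ has a clique model rooted at $Y$.*

**Proof.** We use induction on the number of nodes. By (2.2) and (2.3), $H$ has a clique model with $4k$ sets. By (4.2) we may assume that this model has a $Y$-separation $(A_0,B_0)$ of order less than $k$.

Since $S$ is well-linked, $|S\setminus A_0|<k$. So $(A_0\cup S,B_0)$ has order less than $2k$. All $4k$ sets meet $B_0$, and some set avoids $(A_0\cup S)\cap B_0$. Hence $(A_0\cup S,B_0)$ is an $S$-separation.

Take an $S$-separation $(A,B)$ of minimum order. By (4.1) and (4.2), $H[B]$ has a clique model rooted at $A\cap B$. Let $H'$ be obtained from $H[A]$ by making $A\cap B$ a clique. Contracting each set of the model onto its root shows that $H'$ is a minor of $H$.

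The set $S$ remains well-linked in $H'$, since every excursion of a path into $B\setminus A$ can be replaced by an edge. By induction, $H'$ has a clique model rooted at $Y$. Undoing the contractions gives one in $H$. □

## 5. Properties of graphs with few odd cycle lengths

In this section $G$ is a 2-connected nonbipartite graph with at most $K$ odd cycle lengths.

**(5.1) Lemma.** *$G$ has no $g\times g$ grid minor for $g=\lceil10\sqrt K\,\rceil$.*

**Proof.** Let $\Gamma_j$ consist of a cycle of length $3j$, divided into $j$ triples of consecutive nodes, and of $j$ further nodes, each adjacent to the nodes of its own triple.

The $g\times g$ grid has $\Gamma_j$ as a minor for $j=2\lfloor g/4\rfloor\lfloor(g-3)/3\rfloor$. To see this, take the cycle that winds through rows $1,3,\dots,4\lfloor g/4\rfloor-1$ between columns $2$ and $g$ and returns along column 1. Below each of these rows, contract consecutive triples of the unused nodes in columns $3,\dots,g-1$. For our value of $g$ we have $j/2\ge(g-3)(g-5)/12>K$.

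Suppose $G$ has this grid as a minor. Since $\Gamma_j$ has maximum degree three, $G$ contains a subdivision of $\Gamma_j$. Consider one subdivided claw. Let its legs have lengths $e_1,e_2,e_3$ and end at positions $p_1<p_2<p_3$ on the main cycle. A detour along legs $a<b$ changes the length of the cycle by $d_{ab}=e_a+e_b-(p_b-p_a)$. As

$$d_{12}+d_{23}-d_{13}=2e_2>0,$$

one of the three detours gives a nonzero change.

Keep one such detour for each claw, and let $H$ be the union of these detours and the main cycle. Each detour forms a cycle with the arc it replaces. We call these $j$ disjoint cycles *beads*. By (3.1), choosing the sides of any $i$ beads freely produces at least $i+1$ lengths.

If some bead is odd, the other beads produce at least $j$ lengths. At least $j/2$ of these have the same parity, and a suitable side of the odd bead makes them all odd. If all beads are even and the main cycle is odd, we obtain $j+1$ odd lengths.

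In the remaining case $H$ is bipartite and 2-connected. Then $G$ contains a path $Q$ that meets $H$ only in its two ends and makes $H\cup Q$ nonbipartite, cf. [7, Lemma 4.1]. The ends of $Q$ can be joined in $H$ by a path running through at least $(j-2)/2$ beads that contain neither end. Varying the sides of these beads gives at least $j/2$ odd cycle lengths.

In every case $K\ge j/2$, a contradiction. □

The last argument may lose half of the lengths in correcting the parity. The next lemma avoids this loss when more connections are available.

A *unit of size $z$* consists of two disjoint connected sets $U$ and $U'$, called its *ports*, nodes $u\in U$ and $u'\in U'$, and $z$ paths from $u$ to $u'$. The paths must have no internal node in $U\cup U'$, and their lengths must be distinct and of the same parity. The node set of the unit is the union of its ports and its paths. This set is connected.

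**(5.2) Lemma.** *Suppose $G$ contains $q\ge7$ node-disjoint units of size $z$, and any two ports of different units are adjacent. Then $K\ge1+(q-6)(z-1)$.*

**Proof.** Let $W_1,\dots,W_q$ be the node sets of the units. We first find an odd cycle $O$ that meets at most three of them.

Fix a node in $W_1$. For each $i$ and each $v\in W_i$, choose a path $R_v$ from the fixed node to $v$ inside $W_1\cup W_i$. Take any odd cycle. If it has at most one node in $\bigcup W_i$, it serves as $O$. Otherwise these nodes cut it into paths. Each such $[v,w]$-path forms a closed walk with $R_v$ and $R_w$. The lengths of these walks have an odd sum, so one of the walks is odd. It contains the desired cycle $O$.

Discard the units met by $O$, renumber the others, and let $W$ be the union of their node sets. Let $R$ be a shortest path from $O$ to $W$, ending in $W_1$, say. By 2-connectivity there are two disjoint paths $P,P'$ from $O$ to $W\setminus W_1$, each meeting these two sets only in its ends.

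We may assume that $P$ and $P'$ end in different units. Indeed, suppose both end in $W_2$. There is a path from $W_3$ through $W_1$ and along $R$ to $O$ that meets $W\setminus W_1$ only in its first node. Follow it until it first meets $O\cup P\cup P'$. If this happens on $P$ or $P'$, divert that path to $W_3$. Otherwise use the new path in place of $P$.

So let $P$ and $P'$ end in $W_2$ and $W_3$. Follow $P$ into $W_2$. Pass from port to port through all units other than $W_1,W_2,W_3$, of which there are at least $q-6$. Then return to $O$ through $W_3$ and $P'$. In each of the intermediate units we may use any of its $z$ paths. By (3.1) this gives at least $1+(q-6)(z-1)$ lengths, all of one parity. One of the two arcs of $O$ closes all these paths into odd cycles. □

We now fix the parameters for the main step. Let $\alpha=1/(15c)$ and $\beta=\alpha/2$, with $c$ from (2.3), and set

$$q=\lceil K^\alpha\rceil,\qquad \lambda=\lceil\log_2K\rceil,\qquad p=q^2(2q+1),\qquad s=\lceil K^{3/4}\rceil,$$

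$$b=\left\lceil\frac{K}{(q-6)(q-\lambda)^2}\right\rceil,\qquad h=p(b+4)+s.$$

Note that $p^c=O(K^{1/5})$. Hence there is an absolute constant $K_0$ such that for $K\ge K_0$,

$$q>\lambda+6,\qquad q^2b\le K,\qquad 5p\le s,\qquad (20p)^c\lceil10\sqrt K\,\rceil<\lfloor s/3\rfloor-1. \tag{5.3}$$

Moreover,

$$h+s=2K+O(K\lambda/q+p+s)=2K+O(K^{1-\beta}). \tag{5.4}$$

A *comb* consists of a path, its *spine*, and a family of disjoint paths, its *teeth*. Each tooth meets the spine exactly in its first node, its *root*. The last node of a tooth is its *tip*. A tooth may consist of a single node. The teeth are ordered by the positions of their roots on the spine.

A set $X\subseteq V\setminus D$ is *$s$-linked through $D$* if any two disjoint sets $X_1,X_2\subseteq X$ of the same size $j\le s$ are joined by $j$ disjoint paths in $G[D\cup X_1\cup X_2]$.

**(5.5) Theorem.** *Let $K\ge K_0$ and $D\subseteq V$. If $X$ is the set of tips of a comb with $h$ teeth in $G-D$, then $X$ is not $s$-linked through $D$.*

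**Proof.** Suppose it is. Put $r=b(q-\lambda)$. We construct $q$ units of size $1+r(q-\lambda)$ that satisfy the hypothesis of (5.2).

(a) *Selecting tips.* Set aside the last $s$ teeth, and let $S_0$ be the set of their tips. Divide the other teeth into $p$ *runs* of $b+4$ consecutive teeth. Divide the runs into $q(2q+1)$ *groups* of $q$ runs.

In a given run, denote the first three tips by $u,a,x$ and the last tip by $v$. Call the other $b$ tips *candidates*. For a tip $y$ that follows $a$ in the run, let $\ell(y)$ be the length of the spine between the roots belonging to $a$ and $y$. As $y$ ranges over the candidates, $\ell(y)-\ell(x)$ takes $b$ different positive values.

Apply (3.2) to each group, noting that $qb\le K$. We obtain a candidate $x'$ in every run such that, within each group, the $q$ numbers $\ell(x')-\ell(x)$ have at least $r+1$ subset sums. Let $Y$ consist of the tips $u,a,x,x',v$ of all runs. Then $|Y|=5p$.

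(b) *Linking the tips.* Let $S=Y\cup S_0$ and $H=G[D\cup S]$. Since $s\le|S|\le2s$, the set $S$ is well-linked in $H$. By (4.3), (5.1) and (5.3), $H$ has a clique model $(V_y:y\in Y)$ with $y\in V_y$.

Let $C$ be the part of the comb formed by the teeth of the runs and the spine between their roots. The only nodes of $C$ in $H$ are those of $Y$. Thus $V_y$ meets $C$ only in $y$. For distinct $y,y'\in Y$, there is a $[y,y']$-path inside $V_y\cup V_{y'}$, which we call a *link*. A link meets $C$ only in its ends, and links without a common end are disjoint.

(c) *Forming beads.* In each run, fix a link from $u$ to $v$. Together with the teeth of $u$ and $v$ and the spine between their roots, it forms a cycle. We call this cycle the *bead* of the run and denote its length by $L$.

We enter the bead along the tooth of $a$ and leave it along the tooth of an *exit* $y\in\{x,x'\}$. Between the two roots we may take the *direct side*, of length $\ell(y)$, or the *other side*, of length $L-\ell(y)$. Changing from the direct side to the other side adds $L-2\ell(y)$ to the length.

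(d) *Choosing exits.* Allot $2q+1$ groups to each of the $q$ units, and consider one unit. Classify its groups by the parity of the total length of their beads. We can form $q$ disjoint *pairs* of groups such that the two groups in a pair have equal parity. The remaining group is not used.

For one pair and a choice of exits in its $2q$ runs, put

$$t=\sum\bigl(L-2\ell(y)\bigr),$$

where the sum is over these runs. This number is even. It equals a constant minus twice a subset sum of the numbers $\ell(x')-\ell(x)$, and every subset arises from some choice of exits. By (a) and (3.1), $t$ can take at least $2r+1$ values. Hence $|t|$ can take at least $r$ positive values.

Apply (3.2) to the $q$ pairs, noting that $qr\le K$. We obtain a choice of all exits for which the resulting numbers $t_1,\dots,t_q$ have at least $1+r(q-\lambda)$ subset sums.

(e) *Assembling the units.* Arrange the $2q^2$ runs of the unit in any order. Join the exit of each run by a link to the tip $a$ of the next run. The ports are the set $V_a$ of the first run and the set $V_y$ of the last exit.

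Taking the direct side of every bead gives a path between the ports. For any set $I$ of pairs, we may change sides in all beads of the pairs in $I$. This adds the even number $\sum_{i\in I}t_i$ to the length of the path. So we have a unit of size $1+r(q-\lambda)$.

Each set $V_y$ has been used for at most one link or port, and each run for at most one unit. The $q$ units are therefore disjoint, and their ports are pairwise adjacent. Now (5.2) gives

$$K\ge1+(q-6)\,b\,(q-\lambda)^2>K,$$

a contradiction. □

## 6. The algorithm

The algorithm does not need to know $K$, and it never computes a cycle length. It builds a tree decomposition of each nonbipartite block from the top down, using a trial value $K'$.

It keeps a list of connected node sets $D$ that remain to be decomposed. Each of them satisfies the following condition, in which $G$ denotes the current block:

$$|N(D)|\le h,\ \text{ and } N(D) \text{ is empty or is the set of tips of a stored comb in } G-D. \tag{$*$}$$

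**(6.1)** Merge parallel edges and determine the blocks. Solve the bipartite blocks by 2-coloring. For every other block $G=[V,E]$, set $K':=K_0$ and carry out (6.2)–(6.6). At the end, combine the cuts of the blocks.

**(6.2)** Compute $h$ and $s$ from $K'$ as in Section 5. Start with no bags and with $V$ as the only set on the list.

**(6.3)** If the list is empty, go to (6.6). Otherwise remove a set $D$ from it and put $X:=N(D)$. Determine a nonempty set $T\subseteq D$, by (6.4) if $|X|<h$ and by (6.5) if $|X|=h$. Create the bag $X\cup T$. Unless $D=V$, attach it to the bag created when $D$ was put on the list. Put the components of $G[D\setminus T]$ on the list and repeat (6.3).

**(6.4)** If $X=\emptyset$, let $v$ be any node of $D$. Otherwise let $v\in D$ be a neighbor of the last tip of the comb. Set $T:=\{v\}$.

**(6.5)** For all disjoint $X_1,X_2\subseteq X$ with $|X_1|=|X_2|\le s$, compute a minimum node set $T^*$ that meets all paths from $X_1$ to $X_2$ in $G[D\cup X_1\cup X_2]$. If $|T^*|<|X_1|$ for some pair, set $T:=T^*\cap D$. If there is no such pair, increase $K'$ by one and go to (6.2).

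**(6.6)** Find a maximum cut of the block from the tree of bags, using (2.1)(a). □

We first verify that every new set $D'$ satisfies $(*)$. Unneeded teeth can always be dropped from a comb.

Consider (6.4). If $X=\emptyset$, the node $v$ alone is a comb. Otherwise let $x$ be the last tip. The new spine follows the old one up to the last root, then follows the last tooth to $x$, and ends with the edge $xv$. The nodes $x$ and $v$ become one-node teeth, and the other teeth are kept. This comb avoids $D'$. Its set of tips is $X\cup\{v\}$, which contains $N(D')$ and has at most $h$ nodes.

Consider (6.5). Both $X_1$ and $X_2$ have a node outside $T^*$, and these two nodes are joined through the connected set $D$. So $T\ne\emptyset$. A component $D'$ of $G[D\setminus T]$ cannot have neighbors in both $X_1\setminus T^*$ and $X_2\setminus T^*$. Suppose it has none in $X_2\setminus T^*$. Then $N(D')\subseteq(X\setminus X_2)\cup T^*$, and so $|N(D')|<h$.

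By Menger's theorem there are $|T^*|$ disjoint paths from $X_1$ to $X_2$ with internal nodes in $D$, each containing exactly one node of $T^*$. For $v\in T$, follow its path from $v$ to its end $x\in X_2\setminus T^*$. The nodes strictly between $v$ and $x$, if any, lie in a component of $G[D\setminus T]$ adjacent to $x$. They therefore avoid $D'$. Extend the tooth of $x$ along this path, so that its tip becomes $v$. Since $x\notin N(D')$, no needed tip is lost. This proves $(*)$.

By induction on $|D|$, the bags created for $D$ and its descendants form a tree decomposition of $G[D\cup N(D)]$ whose top bag contains $N(D)$. So a completed trial gives a tree decomposition of the block, with bags of size at most $h+s$. The sets $T$ are nonempty and disjoint, and hence there are at most $|V|$ bags.

If (6.5) increases $K'$, then $X$ is $s$-linked through $D$. By $(*)$ and Theorem (5.5), the block has more than $K'$ odd cycle lengths. For a block with at most $K$ odd cycle lengths, a trial is therefore completed with $K'\le\max\{K,K_0\}$. Together with (5.4), this proves our structural result.

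**(6.7) Theorem.** *There is an absolute constant $\beta>0$ such that every 2-connected nonbipartite graph with at most $K$ different odd cycle lengths has treewidth at most $2K+O(K^{1-\beta})$.* □

It remains to count operations. Step (6.1) takes linear time. By (6.7), a simple nonbipartite block with $n_i$ nodes has $O(Kn_i)$ edges. There are at most $K$ trials for this block, and each creates at most $n_i$ bags. For one bag, step (6.5) examines at most

$$(h+1)^{2s}=2^{O(K^{1-\beta})}$$

pairs, and each pair needs at most $s$ augmenting path searches. So the decomposition of the block costs $2^{O(K^{1-\beta})}n_i^2$ operations. Step (6.6) costs $2^{2K+O(K^{1-\beta})}n_i$ operations. Finally, $\sum n_i\le2n$, which gives the following bound.

**(6.8) Theorem.** *There are an absolute constant $\beta>0$ and a deterministic algorithm that finds a maximum weight cut in every graph $G\in\mathcal L(K)$, $K\ge1$, with positive edge weights, using*

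$$O(m)+4^{K+O(K^{1-\beta})}\,n+2^{O(K^{1-\beta})}\,n^2$$

*operations. In particular, this bound holds for every graph with no odd cycle longer than $2K+1$.* □

## 7. Conclusions

The quadratic term in (6.8) can be removed at the price of a larger base. The algorithm of Bodlaender et al. [2] finds a decomposition of width at most $5w+4$ for a graph of treewidth $w$ in $2^{O(w)}n$ time. With (6.7), it solves the max-cut problem on $\mathcal L(K)$ with $O(m)+2^{O(K)}n$ operations. Both versions are polynomial as long as every block has $O(\log n)$ odd cycle lengths.

The improvement from $16^K$ to $4^{K+o(K)}$ is asymptotic. Our use of (2.3) makes $\beta$ very small and $K_0$ very large. We do not know whether the bound in (6.7) can be replaced by $2K+1$, which would imply the coloring bound of Gyárfás.

Although the factor 2 in (6.7) is optimal, we do not claim that the base 4 in (6.8) is. It matches exhaustive search on graphs with $2K+2$ nodes, but for small integer weights these graphs can be handled faster by the matrix multiplication method of Williams [18]. We leave open whether such a saving is possible on all of $\mathcal L(K)$.
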